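# Multiplicative Surrogation for Markov Random Fields with Distance Potentials: Fixed Accuracy per Coordinate from Logarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how many simulations are needed to estimate the $L$ nonnegative weights of a $d$-dimensional random field with an intractable normalizer. The base measure is even and log-concave, and the potentials are Euclidean norms of linear maps or their squares, as in Markov random fields with unknown topology. We give a multiplicative surrogation method that solves convex maximum likelihood and MAP problems to expected objective error $\varepsilon d$ with $O(\varepsilon^{-2}\log L)$ samples. The implied constant is universal. The order is optimal among methods that access the base measure only through samples, already for squared distances on large complete graphs. Given the logarithmic Brunn–Minkowski inequality, whose proof appears in a recent preprint, the maximum likelihood bound extends to all even convex potentials of bounded growth degree. For nonconvex MAP problems we obtain approximate surrogation stationarity. Finally, for Euclidean norm potentials, each sweep of the scale mixture Gibbs sampler contracts relative entropy by a factor $2/3$. Consequently, a total variation field with Lebesgue base measure on any connected graph can be fitted to error $\varepsilon d$ in $\widetilde O(L/\varepsilon^2)$ arithmetic operations.

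**Key words.** Markov random fields, intractable normalizer, logarithmic integral optimization, surrogation, sample complexity.

## 1 Introduction

Hierarchical models often treat the interactions of a random field as unknown. Given potentials $h_1,\dots,h_L\ge 0$ on $\mathbb R^d$, a base measure $\mu$ and weights $\gamma\in\mathbb R^L_+$, the field has the law

$$\pi_\gamma(dz)\triangleq\frac{1}{Z(\gamma)}\exp\Big(-\sum_{e=1}^L\gamma_eh_e(z)\Big)\mu(dz),\tag{1}$$

where the normalizer $Z(\gamma)$ rarely has a closed form. *Maximum Likelihood Estimation* (MLE) and *Maximum a Posteriori* (MAP) inference then lead to the logarithmic integral optimization problem

$$\underset{x=(\theta,\gamma)\in X}{\textbf{minimize}}\quad F(x)\triangleq c(x)+\log Z(\gamma).\tag{2}$$

He, Liu and Pang [14] developed an adaptive importance sampling (AIS) surrogation method for a general class of such problems. Their motivating example is a *Markov Random Field* (MRF) with one unknown weight for each pair of nodes. Their work leaves two questions open.

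- **(Number of samples)** The main theorem of [14] is asymptotic and uses batches growing faster than $t^2$. Yet batches of ten succeed there on problems with 210 variables. Can a model be fitted from far fewer samples than it has parameters?

- **(Cost of a sample)** The analysis assumes exact samples from $\pi_\gamma$, while the experiments use a Metropolis–Hastings chain without a mixing bound. Can the whole computation be made provably cheap?

We answer both questions for even log-concave base measures, using a different surrogate. Accuracy is measured per coordinate, so the target objective error is $\varepsilon d$. Remark 6 relates this scale to the statistical error. Our contributions are as follows.

1. Let $c$ be convex, and let the potentials be Euclidean norms of linear maps or their squares. After $T$ iterations with $N$ samples each, our method has expected error at most
$$d\Big(\frac{\log L}{T}+\frac CN\Big)$$
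(Theorem 5). The constant $C$ is universal, and $C=1$ for the potentials $|z_i-z_j|$. No Lipschitz constant, condition number or diameter appears.

2. The resulting $O(\varepsilon^{-2}\log L)$ sample bound is optimal for methods that see $\mu$ only through samples. The hard instances have squared distance potentials on a complete graph with $d\gtrsim\varepsilon^{-2}$ (Theorem 8).

3. Given the logarithmic Brunn–Minkowski inequality [18], the upper bound holds for bounded powers of arbitrary seminorms. For MLE it holds for all even convex potentials of bounded growth degree. The constant depends only on the degree.

4. For the nonconvex MAP problem of [14] with unknown weights, the expected surrogation gap is at most $\varepsilon d$ after $O(\varepsilon^{-3})$ samples, up to logarithms of the number of nodes and of the weight bounds (Theorem 7).

5. For Euclidean norm potentials, the scale mixture Gibbs sampler mixes in logarithmically many sweeps from an explicit start, whatever the weights (Theorem 10). For total variation fields with Lebesgue base measure, this makes the fitting time nearly linear at fixed $\varepsilon$ (Corollary 11).

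We briefly review the earlier work on which this paper builds. Simulation-based likelihood maximization goes back to [12, 24]. Nonasymptotic analyses such as [1, 10] are stated in terms of gradient variances, smoothness constants and Euclidean distances. In general these grow polynomially with $L$ and with the scale of the weights.

The closest result concerns the Gaussian case. When $\mu$ is Lebesgue measure and $h_e(z)=\langle v_e,z\rangle^2$, MLE is D-optimal design, and our method is a sampled version of Titterington's algorithm [23]. Cohen, Cousins, Lee and Yang [7] proved that $O(\varepsilon^{-1}\log L)$ iterations with $O(1/\varepsilon)$ Gaussian sketches each suffice in that case, where $Z$ is explicit. Zhao [25] obtained deterministic rates for a class of logarithmically homogeneous objectives. Our one-step inequality is in the style of Csiszár and Tusnády [9], and our lower bound is modeled on the statistical one in [22].

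The geometric input is the (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [8]. Its transfer to Gaussian mixtures is due to Eskenazis, Nayar and Tkocz [11, 17], and its connection with the logarithmic Brunn–Minkowski inequality is due to Saroglou [21]. The first two cases of Proposition 2 adapt their arguments. Gaussian mixtures were used for fluctuation and Poincaré estimates in [6, 2]. The Gibbs sampler is that of [19, 20]. Lee and Zhang [16] give a polynomial mixing bound for the lasso posterior, a noncentered target that we do not treat.

Section 2 specifies the models, Section 3 derives the surrogate, and Section 4 states the method. Section 5 contains the analysis, and Section 6 treats sampling. Several proofs are placed in the Appendix.

## 2 Symmetric Log-Concave Models

Products, quotients and powers of vectors are componentwise. The following assumptions hold throughout.

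1. **(Base measure)** $\mu$ has an even log-concave density $\varphi$, not necessarily integrable, and $0<Z(\mathbf 1)<\infty$.

2. **(Potentials)** $L\ge3$. Each $h_e:\mathbb R^d\to\mathbb R_+$ is even, convex and not identically zero, with $h_e(0)=0$. There is a *growth degree* $p\ge1$ such that $h_e(sz)\le s^ph_e(z)$ for all $z$ and all $s\ge1$.

3. **(Feasible set)** $X$ is closed and convex, $\gamma\ge0$ on $X$, and $\gamma>0$ at some point of $X$. The function $c$ is continuous on $X$. The block $\theta$ may be absent.

For $s\ge1$ we have $h_e(sz)\ge sh_e(z)$ and $\varphi(sz)\le\varphi(z)$. A change of variables gives

$$Z(\gamma/s)\le s^dZ(\gamma).\tag{3}$$

Suppose that $Z(\gamma)<\infty$. By (3), the function $r\mapsto\log Z(r\gamma)$ is finite, hence smooth, for $r>0$. Its gradient at $r=\mathbf 1$ is $-\ell(\gamma)$, where

$$\ell_e(\gamma)\triangleq\gamma_e\,\mathbb E_{\pi_\gamma}h_e$$

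is the mean energy of the $e$th term. The zero set of $h_e$ is a proper subspace, so $\ell_e(\gamma)>0$ whenever $\gamma_e>0$. Jensen's inequality yields

$$\log Z(r\gamma)\ge\log Z(\gamma)-\sum_e\ell_e(\gamma)(r_e-1),\qquad r\ge0.\tag{4}$$

Taking $r=\mathbf 1/s$, using (3) and letting $s\downarrow1$, we obtain

$$\sum_e\ell_e(\gamma)\le d.\tag{5}$$

By *the MLE problem* we mean (2) with $X=\mathbb R^L_+$ and $c(\gamma)=\langle b,\gamma\rangle$, where $b>0$ collects the observed averages of the potentials. Its objective is lower semicontinuous by Fatou's lemma and coercive by (3). It therefore has a minimizer $\gamma^*$. Differentiating in the positive coordinates of $\gamma^*$ gives

$$\ell(\gamma^*)=b\gamma^*.\tag{6}$$

### 2.1 Three classes of potentials

To each of the following classes we attach a damping parameter $P$.

- **(E)** Each $h_e(z)$ is $\|A_ez\|_2$ or $\|A_ez\|_2^2$ for a matrix $A_e$. Set $p=2$ and $P=1$.
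- **(H)** Each $h_e$ equals $g_e^{p_e}$ for a seminorm $g_e$ and some $p_e\in[1,p]$. Set $P=1$.
- **(C)** The potentials are arbitrary, subject to Assumption 2. Set $P=p$.

Class (C) includes the Huber and $\log\cosh$ potentials.

Our results for (E) rest on published theorems only. Those for (H) and (C) also use the following inequality, in which $s_K$ denotes the support function of $K$.

**(LBM)** For every even log-concave measure $\nu$, all origin-symmetric convex bodies $K,K'$ and all $\lambda\in[0,1]$,

$$\nu\big\{z:\langle y,z\rangle\le s_K(y)^{1-\lambda}s_{K'}(y)^\lambda\ \text{ for all }y\big\}\ge\nu(K)^{1-\lambda}\nu(K')^\lambda.$$

The Lebesgue case was conjectured in [5], and a proof is given in the 2026 preprint [18]. The general case follows from it by [21]. We use (LBM) as a black box.

### 2.2 A source application: fields with unknown weights

The MAP problem (42) of [14] has $M\ge3$ nodes, data $y$ and noise variances $\tau_i^2$. It reads

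$$\underset{\theta\in[0,1]^M,\ \gamma^{\rm lo}\le\gamma\le\gamma^{\rm up}}{\textbf{minimize}}\quad\sum_i\frac{(y_i-\theta_i)^2}{2\tau_i^2}+\sum_{i<j}\gamma_{ij}|\theta_i-\theta_j|+\log Z(\gamma),\tag{7}$$

where $\gamma^{\rm lo}\ge0$, $\gamma^{\rm up}>0$, $h_{ij}(z)=|z_i-z_j|$, and $\mu$ is Lebesgue measure on $[0,1]^M$. The potentials are unchanged when the cube is centered at the origin. Hence this model belongs to class (E), with $d=M$ and $L=\binom M2$.

## 3 A Surrogate for the Logarithmic Integral

The surrogates of [14] majorize the integrand, so they are still intractable integrals. We majorize $\log Z$ itself by a separable function.

Two known results are needed. Prékopa's theorem states that marginals of log-concave functions are log-concave. The second result is from [8]. Let a probability density be proportional to $e^{-z^\top Qz/2}\varphi(z)$, with $Q\succ0$ and $\varphi$ even and log-concave. Then every even smooth $f$ of polynomial growth satisfies

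$$\operatorname{Var}f\le\tfrac12\,\mathbb E\langle Q^{-1}\nabla f,\nabla f\rangle.\tag{8}$$

**Lemma 1.** Let $q_e(z)=\frac12\|B_ez\|_2^2$, and suppose that $\Phi(w)\triangleq-\log\int e^{-\langle w,q(z)\rangle}\mu(dz)$ is finite for all $w>0$. Then $\Phi$ is a convex function of $\log w$.

*Proof.* Multiply $\mu$ by $e^{-\delta\|z\|^2/2}$; the claim will follow on letting $\delta\downarrow0$. The second derivative with respect to $\log w$ in a direction $\alpha$ is

$$\sum_e\alpha_e^2w_e\mathbb Eq_e-\operatorname{Var}f,\qquad f\triangleq\sum_e\alpha_ew_eq_e.$$

With $Q=\delta I+\sum_ew_eB_e^\top B_e$,

$$\langle Q^{-1}\nabla f,\nabla f\rangle\le\sup_y\sum_ew_e\big(2\alpha_e\langle B_ey,B_ez\rangle-\|B_ey\|_2^2\big)\le2\sum_e\alpha_e^2w_eq_e(z).$$

By (8), the second derivative is nonnegative. □

**Proposition 2.** Let the potentials be of class (E), or assume (LBM) and let them be of class (H) or (C). If $\bar\gamma\ge0$ and $Z(\bar\gamma)<\infty$, then for all $r>0$,

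$$\log Z(r\bar\gamma)\le\log Z(\bar\gamma)+\sum_e\ell_e(\bar\gamma)\big[(P-1)(r_e-1)-P\log r_e\big].\tag{9}$$

*Proof.* Classes (H) and (C) are treated in Appendix A.1. For class (E), absorb $\bar\gamma$ into the matrices $A_e$ and discard the terms of weight zero. We use the identity

$$e^{-t}=\sqrt{2/\pi}\int_0^\infty\exp\Big(-\frac{t^2}{2\sigma^2}-\frac{\sigma^2}2\Big)d\sigma,\qquad t\ge0.\tag{10}$$

Take $B_e=A_e$ in Lemma 1. The function $\Phi$ is finite by (3) and the bound $wt^2/2\ge t-1/(2w)$. By (10),

$$Z(e^s\bar\gamma)=\mathbb E\,e^{-\Phi(w)},$$

where $\log w_e=2s_e-2u_e$ for a norm and $\log w_e=s_e+\log2$ for a squared norm. The variables $u_e=\log\sigma_e$ are independent, with log-concave density proportional to $\exp(u-e^{2u}/2)$.

By Lemma 1, the integrand is jointly log-concave in $(s,u)$. By Prékopa's theorem, $s\mapsto\log Z(e^s\bar\gamma)$ is concave. Its tangent inequality at $s=0$ is (9) with $P=1$. □

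When $P=1$, the function $\log Z(\bar\gamma)-\sum_e\ell_e(\bar\gamma)\log(\gamma_e/\bar\gamma_e)$ is thus a convex majorant of $\log Z$ that touches it at $\bar\gamma>0$. To minimize it we need only estimate the mean energies.

## 4 The Multiplicative Surrogation Method

Let $c$ be convex. For a vector $a>0$ of estimated energies, consider the subproblem

$$\mathbf P(a):\qquad\underset{x=(\theta,\gamma)\in X}{\textbf{minimize}}\quad c(x)-\sum_ea_e\log\gamma_e.$$

We assume that $\mathbf P(a)$ has a solution for each $a>0$, and we select one measurably. This is possible when $X$ is compact, and for the MLE problem. Every solution has $\gamma>0$.

**Algorithm for (2): Multiplicative Surrogation**

**Initialization.** Choose positive integers $T$ and $N$. Set $a^0=(d/L)\mathbf 1$.

**General Step.** For $t=0,\dots,T-1$, let $x^t=(\theta^t,\gamma^t)$ solve $\mathbf P(a^t)$. Draw independent samples $z^{1t},\dots,z^{Nt}$ from $\pi_{\gamma^t}$, and set

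$$a_e^{t+1}=\Big(1-\frac1P\Big)a_e^t+\frac{\gamma_e^t}{PN}\sum_{s=1}^Nh_e(z^{st}).$$

**Output.** Return $\widehat x=\frac1T\sum_{t<T}x^t$. □

If $P=1$, $c(\gamma)=\langle b,\gamma\rangle$ with $b>0$, and $X$ is a box, then the step is explicit. Each weight is multiplied by the ratio of the simulated to the observed average of its potential, and is then clipped to its interval.

## 5 Analysis of the Multiplicative Surrogation Method

The analysis tracks the divergence

$$D(\ell\,\|\,a)\triangleq\sum_e\Big(\ell_e\log\frac{\ell_e}{a_e}-\ell_e+a_e\Big)\ge0,$$

with the convention $0\log0=0$. An exact step reduces this divergence in proportion to the current objective error. Sampling increases it by only $O(d/N)$ on average.

### 5.1 A digression: the logarithm of a sample mean

**Lemma 3.** Fix $\gamma>0$ and an index $e$. Let $\bar Y$ be the average of $N$ independent copies of $Y=h_e(z)/\mathbb E_{\pi_\gamma}h_e$, where $z\sim\pi_\gamma$. Then

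$$-\mathbb E\log\bar Y\le C_p/N,$$

where $C_p$ depends only on $p$. If $h_e(z)=|\langle v,z\rangle|$, then $C_p$ can be replaced by $1$.

*Proof.* See Appendix A.2. □

### 5.2 Progress of an exact step

**Lemma 4.** Let $c$ be convex and let (9) hold. Let $x=(\theta,\gamma)$ solve $\mathbf P(a)$, and put $a^+=(1-1/P)a+\ell(\gamma)/P$. Let $x^*=(\theta^*,\gamma^*)\in X$ satisfy $F(x^*)<\infty$, and put $\ell^*=\ell(\gamma^*)$. Suppose that either $P=1$, or (2) is the MLE problem and $x^*$ is a minimizer. Then

$$F(x)-F(x^*)\le P\big[D(\ell^*\|a)-D(\ell^*\|a^+)\big].\tag{11}$$

*Proof.* Write $\ell=\ell(\gamma)$, $\rho=\gamma^*/\gamma$ and $r=a/a^+$. We have three inequalities:

$$\begin{aligned}
c(x)-c(x^*)&\le\sum_ea_e(1-\rho_e),\\
\log Z(\gamma)-\log Z(r\gamma^*)&\le\sum_e\ell_e(r_e\rho_e-1),\\
\log Z(r\gamma^*)-\log Z(\gamma^*)&\le\sum_e\ell_e^*\big[(P-1)(r_e-1)-P\log r_e\big].
\end{aligned}$$

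The first follows from the optimality of $x$ in the direction $x^*-x$ and the convexity of $c$. The second is (4) at $\gamma$. The third is (9) at $\gamma^*$.

The relation $Pa^+=(P-1)a+\ell$ gives $\ell_er_e-a_e=(P-1)a_e(1-r_e)$. It also gives

$$P\big[D(\ell^*\|a)-D(\ell^*\|a^+)\big]=\sum_e\big(a_e-\ell_e-P\ell_e^*\log r_e\big).$$

Adding the three inequalities therefore yields

$$F(x)-F(x^*)\le P\big[D(\ell^*\|a)-D(\ell^*\|a^+)\big]+(P-1)\sum_e(r_e-1)(\ell_e^*-a_e\rho_e).$$

The last term vanishes if $P=1$. In the MLE problem $a=b\gamma$, so $a\rho=b\gamma^*=\ell^*$ by (6), and it vanishes again. □

### 5.3 The main theorem with discussion

**Theorem 5.** In the setting of Sections 2 and 4, with $c$ convex, suppose that one of the following holds:

- the potentials are of class (E);
- (LBM) holds and the potentials are of class (H);
- (LBM) holds, the potentials are of class (C), and (2) is the MLE problem.

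Then, with $C_p$ as in Lemma 3,

$$\mathbb EF(\widehat x)-\inf_XF\le Pd\Big(\frac{\log L}T+\frac{C_p}N\Big).\tag{12}$$

In particular, for $0<\varepsilon\le1$, expected error $\varepsilon d$ is reached with $O_p(\varepsilon^{-2}\log L)$ samples, drawn in $O_p(\varepsilon^{-1}\log L)$ rounds.

*Proof.* Let $x^*$ be as in Lemma 4, and put $D_t=D(\ell^*\|a^t)$. By (5), $s\triangleq\sum_e\ell_e^*\le d$. Since $\log L\ge1$,

$$D_0\le s\log L-s+d\le d\log L.$$

Together with (11) at $t=0$, this also shows that $F$ is bounded below.

Condition on the history before the $t$th batch, and let $a^+$ be the exact update of $a^t$. Then

$$a_e^{t+1}=a_e^+(1-\omega_e+\omega_e\bar Y_e),\qquad\omega_e\triangleq\frac{\ell_e(\gamma^t)}{Pa_e^+}\in(0,1],$$

where $\bar Y_e$ is as in Lemma 3. The conditional mean of $a^{t+1}$ is $a^+$. By concavity, $\log(1-\omega_e+\omega_e\bar Y_e)\ge\omega_e\log\bar Y_e$. Writing $\mathbb E_t$ for the conditional expectation, Lemma 3 and (5) give

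$$\mathbb E_tD_{t+1}\le D(\ell^*\|a^+)+\frac{C_pd}N.$$

Combining this with (11),

$$F(x^t)-F(x^*)+P\,\mathbb E_tD_{t+1}\le PD_t+\frac{PC_pd}N.$$

By induction, all these terms are integrable. Take expectations, sum over $t<T$, and use $D_T\ge0$ and the convexity of $F$. This proves (12) with $F(x^*)$ in place of $\inf_XF$. In the MLE problem the two agree. When $P=1$, take the infimum over $x^*$. □

**Remark 6.** We make three comments on Theorem 5.

1. Each batch has size $O(1/\varepsilon)$, independently of $L$, so many of the $L$ energy estimates may be poor. Their errors enter only through a sum with weights $\ell_e^*$ of total mass at most $d$. No uniform approximation of $Z$ is required.

2. The per-coordinate scale is natural statistically. Consider the MLE problem with Euclidean norm potentials, where $b$ averages $n$ independent observations from $\pi_{\gamma^\circ}$. Put $m=\mathbb Eb$. Seminorms of log-concave vectors are subexponential on the scale of their means [4]. Bernstein's inequality thus gives $|b_e/m_e-1|\le\delta\triangleq C\sqrt{(\log L)/n}$ for all $e$, with probability at least $1-1/L$, provided that $\delta\le1/2$. Moreover,
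$$\mathrm{KL}(\pi_{\gamma^\circ}\|\pi_{\widehat\gamma})=F(\widehat\gamma)-F(\gamma^\circ)+\langle m-b,\widehat\gamma-\gamma^\circ\rangle.$$
By (5), $\langle m,\gamma^\circ\rangle\le d$ and $\mathbb E\langle b,\gamma^t\rangle=\mathbb E\sum_ea_e^t\le d$. For such data, the expected divergence is therefore at most $(\varepsilon+3\delta)d$. The choice $\varepsilon=\delta$ uses $O(n)$ simulations, the same order as the number of observations.

3. For an absolute error $\eta\le d$, the bound becomes $O_p(d^2\eta^{-2}\log L)$ samples. We do not claim a dimension-free bound at that accuracy. □

### 5.4 Nonconvex objectives

Now let $X$ be compact, and let $c$ be possibly nonconvex and nondifferentiable. As in [14], assume convex surrogates $\widehat c(\bullet;\bar x)\ge c$ with $\widehat c(\bar x;\bar x)=c(\bar x)$. We take them to be continuous in the first argument and measurable in the second. For $F(\bar x)<\infty$, define

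$$\operatorname{Gap}(\bar x)\triangleq F(\bar x)-\min_{x\in X}\big\{\widehat c(x;\bar x)+\log Z(\gamma)\big\}\ge0.$$

By convexity, the gap vanishes exactly at the surrogation stationary points of [14, Definition 3], with the linear exponent serving as its own surrogate.

**Theorem 7.** Let the potentials be of class (E), or of class (H) under (LBM), and let $0<\varepsilon\le1$. Start from $\bar x^0\in X$ with $\Delta\triangleq F(\bar x^0)-\min_XF<\infty$. Obtain $\bar x^{k+1}$ by running the algorithm on $\widehat c(\bullet;\bar x^k)+\log Z$ to expected error $\varepsilon d/2$. Let $R$ be uniform on $\{0,\dots,K-1\}$ and independent of the run. Then

$$\mathbb E\operatorname{Gap}(\bar x^R)\le\frac\Delta K+\frac{\varepsilon d}2.$$

For problem (7), put $S=\sum_{i<j}\gamma^{\rm up}_{ij}$. Start at $\gamma^{\rm lo}$, with $\theta$ minimizing the convex function $c(\bullet,\gamma^{\rm lo})$. Then expected gap $\varepsilon M$ is reached with

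$$O\big(\varepsilon^{-3}\log M\,\log(2+S)\big)$$

samples.

*Proof.* By majorization and Theorem 5,

$$\mathbb E\big[F(\bar x^{k+1})\mid\bar x^k\big]\le F(\bar x^k)-\operatorname{Gap}(\bar x^k)+\varepsilon d/2.$$

Summing over $k<K$ proves the first claim.

In (7), $c$ is nondecreasing in $\gamma$, so the stated starting point minimizes $c$ over $X$. Also $Z(\gamma^{\rm lo})\le1$. Integrating over a subcube of side $1/(1+S)$ gives $Z(\gamma^{\rm up})\ge e^{-1}(1+S)^{-M}$. Hence $\Delta\le1+M\log(1+S)$, and $K=O(\varepsilon^{-1}\log(2+S))$ suffices. □

### 5.5 Optimality of the sample size

A *sampling method* knows the potentials and $c$. It learns about $\mu$ only through draws from $\pi_\gamma$ at adaptively chosen $\gamma\ge0$, and it may be randomized. Both our algorithm and the AIS method of [14] are of this kind.

**Theorem 8.** Let $k\ge1$ and $m\ge\max\{k,900\}$ be integers, and put $d=2km$ and $\varepsilon=1/(512k)$. Consider the MLE problem with $h_{ij}(z)=\frac12(z_i-z_j)^2$ and $b_{ij}=1$ for all $i<j$. Suppose that a sampling method uses at most $n$ samples and, for every centered Gaussian $\mu$, has error at most $\varepsilon d$ with probability at least $1/2$. Then

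$$n\ge\tfrac12k^2\log m=\Omega(\varepsilon^{-2}\log L).$$

*Proof.* See Appendix A.3. □

These instances are of class (E). By Markov's inequality, Theorem 5 matches this bound up to a universal constant.

## 6 Generating the Samples

In this section $h_e(z)=\|A_ez\|_2$; squared norms can be absorbed into $\mu$. Fix $\gamma$ with $Z(\gamma)<\infty$, and put $B_e=\gamma_eA_e$ and $q_e(z)=\frac12\|B_ez\|_2^2$. By (10), $\pi_\gamma$ is the $z$-marginal of the law proportional to

$$\exp\Big(-\sum_e\frac{q_e(z)}{\sigma_e^2}-\frac{\|\sigma\|_2^2}2\Big)\mu(dz)\,d\sigma,\qquad\sigma>0.\tag{13}$$

A *sweep* of the Gibbs sampler draws $\sigma$ given $z$, and then $z$ given $\sigma$. Given $z$, the variables $w_e=\sigma_e^{-2}$ are independent and inverse Gaussian. Given $\sigma$, the law of $z$ is $p_w\propto e^{-\langle w,q\rangle}\mu$.

Write $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. The next lemma is a form of an inequality of Bobkov and Ledoux [3].

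**Lemma 9.** Let $f$ and $V$ be smooth near a compact box $\mathcal K$. Let $\sigma$ have density proportional to $\rho e^{-V}$ on $\mathcal K$, with $\rho$ log-concave. Then $\operatorname{Ent}(e^f)\le\mathbb E[e^f\Psi]$, where

$$\Psi(\sigma)\triangleq\max_{\sigma'\in\mathcal K}\big\{\langle\nabla f(\sigma)-\nabla V(\sigma),\sigma-\sigma'\rangle+V(\sigma)-V(\sigma')\big\}.$$

*Proof.* See Appendix A.4. □

**Theorem 10.** Let $\mu$ be even and log-concave, and let the potentials be Euclidean norms as above. If one sweep maps a law $\nu$ to $\nu'$, then

$$\mathrm{KL}(\nu'\|\pi_\gamma)\le\tfrac23\,\mathrm{KL}(\nu\|\pi_\gamma).$$

Starting from $p_{\mathbf 1}$, the divergence after $j$ sweeps is at most $(2/3)^j(L+d\log d)$.

*Proof.* **Step 1 (reduction).** Assume that $\mathrm{KL}(\nu\|\pi_\gamma)<\infty$. Put $g=d\nu/d\pi_\gamma$ and $\bar g(\sigma)=\mathbb E[g\mid\sigma]$, with expectations under (13). By data processing, $\mathrm{KL}(\nu'\|\pi_\gamma)\le\operatorname{Ent}(\bar g)$. By the chain rule, $\operatorname{Ent}(g)=\operatorname{Ent}(\bar g)+\mathbb E\operatorname{Ent}(g\mid\sigma)$. Hence the desired bound $\operatorname{Ent}(\bar g)\le\frac23\operatorname{Ent}(g)$ is equivalent to

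$$\operatorname{Ent}(\bar g)\le2\,\mathbb E\operatorname{Ent}(g\mid\sigma).\tag{14}$$

By truncation and lower semicontinuity of entropy, we may assume that $g$ lies between two positive constants. We may also restrict $\sigma$ to $\mathcal K=[1/R,R]^L$ and then let $R\to\infty$, since this restriction does not change the conditional law of $z$.

**Step 2 (contraction).** Let $\Phi$ be as in Lemma 1. Apply Lemma 9 with $f=\log\bar g$, $V(\sigma)=\Phi(\sigma^{-2})$ and $\rho(\sigma)=e^{-\|\sigma\|^2/2}$. Fix $\sigma,\sigma'\in\mathcal K$, and write $w=\sigma^{-2}$, $u=\sigma'/\sigma$ and $p_w^g=g\,p_w/\bar g(\sigma)$.

Since $f-V=\log\int ge^{-\langle w,q\rangle}d\mu$, the expression maximized in $\Psi$ equals

$$2\,\mathbb E_{p_w^g}\langle w-wu,q\rangle+\Phi(w)-\Phi(wu^{-2}).$$

The variational formula for relative entropy gives

$$\mathbb E_{p_w^g}\langle w-wu,q\rangle\le\mathrm{KL}(p_w^g\|p_w)+\log\mathbb E_{p_w}e^{\langle w-wu,q\rangle}=\mathrm{KL}(p_w^g\|p_w)+\Phi(w)-\Phi(wu).$$

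Now $\log w=\frac23\log(wu)+\frac13\log(wu^{-2})$. Lemma 1 therefore yields $3\Phi(w)\le2\Phi(wu)+\Phi(wu^{-2})$, and so $\Psi(\sigma)\le2\,\mathrm{KL}(p_w^g\|p_w)$. Since $\bar g\,\mathrm{KL}(p_w^g\|p_w)=\operatorname{Ent}(g\mid\sigma)$, this proves (14).

**Step 3 (initial divergence).** Put $n(z)=(\sum_e\|B_ez\|_2^2)^{1/2}$ and $v=\mu\{n\le1\}$. For $s\ge1$ we have $\mu\{n\le s\}\le s^dv$. Hence

$$Z(\gamma)\le\int e^{-n}d\mu\le(1+d!)\,v,\qquad e^{-\Phi(\mathbf 1)}\ge e^{-1/2}v.$$

Using $t-t^2/2\le1/2$ and $L\ge3$, we conclude that

$$\mathrm{KL}(p_{\mathbf 1}\|\pi_\gamma)\le\frac{L+1}2+\log(1+d!)\le L+d\log d.\qquad\square$$

**Corollary 11.** Consider a connected graph with $d+1$ nodes and $L\ge3$ edges, with potentials $|z_i-z_j|$. Pin one node at zero, and let $\mu$ be Lebesgue measure on the other coordinates. Let $c(\gamma)=\langle b,\gamma\rangle$ with $b>0$, and let $X$ be a possibly unbounded box. For $0<\varepsilon\le1$, a point with error at most $\varepsilon d$ can be computed, with probability at least $3/4$, in

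$$\varepsilon^{-2}L\operatorname{polylog}(L/\varepsilon)$$

expected operations. Real arithmetic, square roots, and uniform and Gaussian draws are counted at unit cost.

*Proof.* Run the algorithm for expected error $\varepsilon d/8$. With exact samples, it succeeds with probability at least $7/8$. By Theorem 10 and Pinsker's inequality, a fresh chain of $O(\log(L/\varepsilon))$ sweeps supplies each sample to total variation error $1/(16NT)$.

The weight updates cost $O(L)$ per sample, and the inverse Gaussian draws cost $O(L)$ per sweep. The law $p_w$ is $N(0,Q^{-1})$, where $Q=\sum_ew_eB_e^\top B_e$ is a grounded Laplacian. As in [19], a draw from it is $Q^{-1}\sum_e\sqrt{w_e}B_e^\top\xi_e$, with independent standard normal $\xi_e$.

The approximate Cholesky factorization of [15], followed by Richardson iteration, gives a symmetric linear operator between $(1-\eta)Q^{-1}$ and $(1+\eta)Q^{-1}$ with probability at least $1-\eta$. It is built and applied in $L\operatorname{polylog}(L/\eta)$ expected operations, for arbitrary positive weights. Using it in place of $Q^{-1}$ changes the Gaussian law by $O(\eta\sqrt d)$ in total variation.

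Take $\eta$ inverse polynomial in $L/\varepsilon$, so that these errors sum to at most $1/16$. The run then couples with the exact one, except with probability $1/8$. □

Theorems 5, 7 and 10 also apply to the cube in (7). There $p_w$ is a truncated Gaussian law, and we do not claim the running time of Corollary 11.

## References

[1] Y.F. Atchadé, G. Fort and E. Moulines. On perturbed proximal gradient algorithms. *Journal of Machine Learning Research* 18 (2017).

[2] F. Barthe and B. Klartag. Spectral gaps, symmetries and log-concave perturbations. arXiv:1907.01823 (2019).

[3] S.G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis* 10 (2000).

[4] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik* 12 (1974).

[5] K.J. Böröczky, E. Lutwak, D. Yang and G. Zhang. The log-Brunn–Minkowski inequality. *Advances in Mathematics* 231 (2012).

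[6] D. Brydges and T. Spencer. Fluctuation estimates for sub-quadratic gradient field actions. *Journal of Mathematical Physics* 53 (2012).

[7] M.B. Cohen, B. Cousins, Y.T. Lee and X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *Conference on Learning Theory* (2019).

[8] D. Cordero-Erausquin, M. Fradelizi and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis* 214 (2004).

[9] I. Csiszár and G. Tusnády. Information geometry and alternating minimization procedures. *Statistics and Decisions*, Supplement 1 (1984).

[10] J. Domke. Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. *Advances in Neural Information Processing Systems* 28 (2015).

[11] A. Eskenazis, P. Nayar and T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Annals of Probability* 46 (2018).

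[12] C. Geyer and E. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. *Journal of the Royal Statistical Society B* 54 (1992).

[13] O. Guédon. Kahane–Khinchine type inequalities for negative exponent. *Mathematika* 46 (1999).

[14] Z. He, J. Liu and J.S. Pang. Adaptive importance sampling based surrogation methods for Bayesian hierarchical models, via logarithmic integral optimization. Preprint (May 2023), whose numbering we follow. Journal version in *Mathematical Programming* (2025), doi:10.1007/s10107-025-02254-9.

[15] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *IEEE Symposium on Foundations of Computer Science* (2016).

[16] H. Lee and K. Zhang. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999 (2024).

[17] P. Nayar and T. Tkocz. On a convexity property of sections of the cross-polytope. *Proceedings of the American Mathematical Society* 148 (2020).

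[18] OpenAI. The logarithmic Brunn–Minkowski conjecture. Preprint, github.com/openai/math (September 2026).

[19] G. Papandreou and A. Yuille. Gaussian sampling by local perturbations. *Advances in Neural Information Processing Systems* 23 (2010).

[20] T. Park and G. Casella. The Bayesian lasso. *Journal of the American Statistical Association* 103 (2008).

[21] C. Saroglou. More on logarithmic sums of convex bodies. *Mathematika* 62 (2016).

[22] J.A. Soloff, A. Guntuboyina and M.I. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252 (2020).

[23] D.M. Titterington. Algorithms for computing D-optimal designs on a finite design space. *Conference on Information Sciences and Systems* (1976).

[24] L. Younes. Estimation and annealing for Gibbsian fields. *Annales de l'IHP Probabilités et Statistiques* 24 (1988).

[25] R. Zhao. The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones. arXiv:2207.13198 (2022).

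## A Deferred Proofs

### A.1 Proof of Proposition 2 for classes (H) and (C)

Absorb $\bar\gamma$ into the potentials and discard the terms of weight zero. For any family of vectors $y_i$ and widths $\alpha_i>0$, put

$$\mathcal S(\alpha)=\{z:|\langle y_i,z\rangle|\le\alpha_i\text{ for all }i\}.$$

Let $\mu_R$ be the restriction of $\mu$ to the centered ball of radius $R$. Apply (LBM) to the intersections of $\mathcal S(\alpha)$ and $\mathcal S(\beta)$ with this ball. This gives

$$\mu_R\big(\mathcal S(\alpha^{1-\lambda}\beta^\lambda)\big)\ge\mu_R(\mathcal S(\alpha))^{1-\lambda}\mu_R(\mathcal S(\beta))^\lambda,$$

which is trivial if either intersection is null. Thus, if all the widths are log-concave functions of a parameter, so is $\mu_R(\mathcal S(\alpha))$. Below we combine this fact with Prékopa's theorem, and pass from $\mu_R$ to $\mu$ by monotone convergence.

**Class (H).** The condition $r_e^t\,g_e(z)^{p_e}\le e^{u_e}$ describes an intersection of slabs of width $(r_e^{-t}e^{u_e})^{1/p_e}$. This width is log-affine in $(t,u)$. Integrate the measure of the intersection over all $e$ against the log-concave density $\prod_e\exp(u_e-e^{u_e})$. The result is $Z(r^t\bar\gamma)$, which is therefore log-concave in $t$. The tangent inequality at $t=0$ is (9) with $P=1$.

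**Class (C).** For $t\in[0,1]$, put $v_e=1+t(r_e-1)$ and

$$h_e^t(z)\triangleq v_e\,h_e(r_e^tz/v_e)=\sup_{y\in\operatorname{dom}h_e^*}\big\{r_e^t|\langle y,z\rangle|-v_eh_e^*(y)\big\},$$

where $h_e^*\ge0$ is the convex conjugate of $h_e$. For $u_e>0$, the condition $h_e^t(z)\le u_e$ describes an intersection of slabs of widths $r_e^{-t}(u_e+v_eh_e^*(y))$. These widths are log-concave in $(t,u)$. Integrating against $e^{-\sum_eu_e}$ shows that

$$W(t)\triangleq\int\exp\Big(-\sum_eh_e^t\Big)d\mu$$

is log-concave. We have $W(0)=Z(\bar\gamma)$ and $W(1)=Z(r\bar\gamma)$.

Since $r_e^t\le v_e$, the growth condition gives $h_e^t\ge v_e^{1-p}r_e^{pt}h_e$. For $0<t\le1$, it follows that

$$\log\frac{Z(r\bar\gamma)}{Z(\bar\gamma)}\le\frac1t\log\frac{W(t)}{W(0)}\le\frac1t\log\frac{Z(v^{1-p}r^{pt}\bar\gamma)}{Z(\bar\gamma)}.$$

As $t\downarrow0$, the right side tends to $\sum_e\ell_e(\bar\gamma)[(p-1)(r_e-1)-p\log r_e]$. □

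### A.2 Proof of Lemma 3

Let $u>0$ be a median of $h_e(z)$, and let $g$ be the gauge of $\{h_e\le u\}$. Then $g$ is a seminorm with median $1$. Convexity and the growth condition give

$$\min\{g,g^p\}\le h_e/u\le\max\{g,g^p\}.$$

The law $\pi_\gamma$ is log-concave. For each $\beta>-1$, the moment $\mathbb Eg^\beta$ is therefore bounded by a constant depending only on $\beta$; see [4] for $\beta>0$ and [13] for $\beta<0$. Also $\mathbb Eh_e\ge u/2$. Hence $\mathbb EY^2$ and $\mathbb E(\log Y)^2$ are at most some $K$ depending only on $p$.

Write $\log_-y=\max\{0,-\log y\}$. For all $y>0$,

$$-\log y\le(1-y)+(y-1)^2+\mathbf 1_{\{y<1/2\}}\log_-y.$$

The function $(\log_-y)^2$ is convex, so $\mathbb E(\log_-\bar Y)^2\le K$. Since $\mathbb Ee^{-\lambda Y}\le e^{-\lambda+\lambda^2K/2}$ for $\lambda\ge0$, we also have $\mathbb P(\bar Y<1/2)\le e^{-N/(8K)}$. By the Cauchy–Schwarz inequality,

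$$-\mathbb E\log\bar Y\le\frac KN+\sqrt K\,e^{-N/(16K)}\le\frac{C_p}N.$$

If $h_e(z)=|\langle v,z\rangle|$, then $Y$ has mean one and a log-concave density on $[0,\infty)$. The set where this density exceeds $e^{-y}$ is an interval. Since the two densities have the same mass and mean, $Y$ is dominated in convex order by a standard exponential variable. Replacing the $N$ summands one at a time gives

$$-\mathbb E\log\bar Y\le\log N-\Gamma'(N)/\Gamma(N)\le1/N.\qquad\square$$

### A.3 Proof of Theorem 8

**Step 1 (a family of graphs).** Split the nodes into two sides, each consisting of $k$ blocks of size $m$. Place a perfect matching between each left block and each right block. The resulting graphs are $k$-regular, with $J=k^2m$ edges, and there are $(m!)^{k^2}\ge(m/e)^J$ of them.

At most $2^Jm^{J/2}$ of these graphs share half or more of their edges with a given one. Greedy selection gives a family $\mathcal G$ in which any two graphs share fewer than $J/2$ edges. Since $m\ge900>(2e)^4$, we get $\log|\mathcal G|\ge\frac14J\log m$.

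**Step 2 (separation).** Let $\Lambda(\gamma)$ be the weighted Laplacian. For $G\in\mathcal G$ with adjacency matrix $A_G$, let $\gamma^G$ equal $1/(4k)$ on the edges of $G$ and zero elsewhere. Let $\mu_G$ be the centered Gaussian law with precision matrix

$$I-\Lambda(\gamma^G)=\tfrac34I+\tfrac1{4k}A_G\succ0.$$

Put $\Delta_G=\Lambda(\gamma)-\Lambda(\gamma^G)$. Then $\pi_\gamma$ has precision $I+\Delta_G$, the point $\gamma^G$ is optimal, and the error of $\gamma$ is

$$\operatorname{err}_G(\gamma)=\tfrac12\big[\operatorname{tr}\Delta_G-\log\det(I+\Delta_G)\big].$$

Let $Y$ be symmetric with $\|Y\|_{\rm op}\le1/2$. The matrix $(I+\Delta_G)(I-Y)$ has positive eigenvalues, so its log-determinant is at most its trace minus $d$. This gives

$$2\operatorname{err}_G(\gamma)\ge\langle\Delta_G,Y\rangle+\operatorname{tr}Y+\log\det(I-Y)\ge\langle\Delta_G,Y\rangle-\|Y\|_F^2.$$

For distinct $G,G'\in\mathcal G$, let $U=\Delta_G-\Delta_{G'}=(A_G-A_{G'})/(4k)$. Then $\|U\|_{\rm op}\le1/2$ and $\|U\|_F^2>m/8$. Use $Y=U/4$ for $G$ and $Y=-U/4$ for $G'$. We obtain

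$$\operatorname{err}_G(\gamma)+\operatorname{err}_{G'}(\gamma)\ge\frac{\|U\|_F^2}{16}>\frac m{128}=2\varepsilon d.$$

An output with error at most $\varepsilon d$ therefore identifies $G$.

**Step 3 (information).** For a query $\gamma\ge0$, put $Q=\frac34I+\Lambda(\gamma)$, which does not depend on $G$. The eigenvalues $\lambda_i$ of $Q^{-1/2}A_GQ^{-1/2}/(4k)$ satisfy $|\lambda_i|\le1/3$ and $\sum_i\lambda_i^2\le2m/9$. Hence

$$\mathrm{KL}\big(\pi_\gamma\|N(0,Q^{-1})\big)=\frac12\sum_i\Big(\log(1+\lambda_i)-\frac{\lambda_i}{1+\lambda_i}\Big)\le\frac12\sum_i\frac{\lambda_i^2}{1+\lambda_i}\le\frac m6.$$

Let $G$ be uniform on $\mathcal G$. By the chain rule, its mutual information with the transcript of $n$ adaptive draws is at most $nm/6$. Fano's inequality gives

$$nm/6+\log2\ge\tfrac18k^2m\log m,$$

and so $n\ge\frac12k^2\log m$. Finally, $L\le2m^4\le m^5$, which gives the stated order. □

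### A.4 Proof of Lemma 9

Let $\tau,\sigma'\in\mathcal K$ and $0<\lambda\le1/2$, and put $\sigma=(1-\lambda)\tau+\lambda\sigma'$. Then $\tau-\sigma=\frac\lambda{1-\lambda}(\sigma-\sigma')$. Taylor expansion at $\sigma$ gives, with a constant $C$ that is uniform on $\mathcal K$,

$$f(\tau)-(1-\lambda)V(\tau)-\lambda V(\sigma')\le f(\sigma)-V(\sigma)+\lambda\Psi(\sigma)+C\lambda^2.$$

Also $\rho(\tau)^{1-\lambda}\rho(\sigma')^\lambda\le\rho(\sigma)$. Apply the Prékopa–Leindler inequality to the three functions $e^{f/(1-\lambda)}$, $1$ and $e^{f+\lambda\Psi+C\lambda^2}$, each multiplied by the density of $\sigma$. This gives

$$\big(\mathbb Ee^{f/(1-\lambda)}\big)^{1-\lambda}\le\mathbb Ee^{f+\lambda\Psi+C\lambda^2}.$$

The two sides agree at $\lambda=0$. Their right derivatives there are $\operatorname{Ent}(e^f)$ and $\mathbb E[e^f\Psi]$, respectively. □
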